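# How Much Scale Must Variational Inference Learn to Recover the Mean?

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) with the forward Kullback–Leibler divergence or an α-divergence finds the centre of every even symmetric target if its base distribution satisfies a convexity condition. Heavy-tailed bases can violate this condition and still succeed when the full scale matrix is learned. In high dimensions, however, only a structured scale matrix is affordable. *Which structures are enough?* We show that, for every spherical base and every α, the answer depends on the structure through one number κ: the largest factor by which a stationary Gaussian fit with that structure can underestimate a variance. For a Student-t base with ν degrees of freedom in dimension $d$, and $\alpha\ge1$, all stationary points are centred for all even targets if and only if
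$$\nu/\kappa+(\alpha-1)(\nu+d)\ge1 .$$
We compute κ for the standard structures. It is the number of maximal cliques for a decomposable sparse precision matrix, $d-r$ for diagonal plus rank $r$, and $\min(a,b)^2$ for a Kronecker product with factors of sizes $a$ and $b$. For these structures, below the threshold even the global minimizers can miss the mean. In particular, enlarging a variational family can destroy its guarantee.

## 1 Introduction

A misspecified variational approximation can still get some statistics exactly right. Margossian and Saul [1] showed that symmetry makes reverse KL minimization recover the mean and correlations of log-concave targets. Margossian, Rankin and Saul [2] treat general $f$-divergences and unimodal elliptical targets. Marks et al. [3] handle general symmetries given a unique minimizer, and Berthet et al. [4] determine which gradients a symmetry forces to vanish.

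Zellinger and Vergari [5] allow arbitrary even targets, including multi-modal ones, by placing a convexity condition on the base distribution. Their guarantee holds at every fixed scale matrix, so it survives any restriction on that matrix. The Student-t base with the forward KL divergence (FKL) violates their condition, and behaves in two ways in their experiments. It misses the mean when the scale is fixed (their Fig. 4) and finds it when the full scale matrix is learned (their Fig. 1).

Sparse, low-rank and Kronecker scale matrices lie between these extremes. We therefore ask: *How much of the scale matrix has to be learned for the mean to be right?*

The closest results come from robust statistics and concern the FKL. With unconstrained scale, the Student-t likelihood has a unique maximizer for $\nu\ge1$ under mild conditions [6, 7, 8]. With isotropic scale and $\nu=d$, the maximizer is the conformal barycentre, which is also unique [9]. Robust Kronecker estimators have been analysed with a known centre [10]. For graphical models, Vogel and Tyler [11] give the estimating equations and leave uniqueness open. We know of no earlier criterion covering general structures.

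Our contributions are as follows. **(1)** In Sec. 3.1 we show that one number ranks all structures, in the same order for every base and every α, and we find the exact threshold for the Student-t. **(2)** In Sec. 3.2 we compute this number for the common structures and prove that the threshold also governs their global minimizers. Sec. 3.3 derives correlation recovery. **(3)** In Sec. 4 we draw consequences for the choice of family.

## 2 Structured location-scale VI under symmetries

Throughout, $d\ge2$ and $|x|_A^2=x^\top Ax$. For $\alpha>0$ we minimize
$$D_\alpha(p,q)=\frac1{\alpha(\alpha-1)}\Big(\int p^\alpha q^{1-\alpha}-1\Big),$$
where $\alpha=1$ denotes the FKL, $\int p\log(p/q)$.

**Definition 1 (Structured family).** A *base* is a density $q_0(z)=g(|z|^2)$ with $g\in C^1[0,\infty)$, $g>0$ and $g'<0$. We put $\psi=-2g'/g$. A *structure* is a nonempty set $\mathcal S$ of positive definite matrices that is closed under multiplication by positive scalars. The variational family is
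$$q_{m,S}(x)=(\det S)^{-1/2}\,g\big(|x-m|^2_{S^{-1}}\big),\qquad m\in\mathbb R^d,\ S\in\mathcal S .$$

The Student-t base with $\nu>0$ has $g(u)\propto(1+u)^{-N/2}$, with the usual factor ν absorbed into $S$. For this base we write
$$N=\nu+d,\qquad h=(\alpha-1)N/2 .$$

**Assumption A1.** The target density satisfies $p(\mu+x)=p(\mu-x)$. Near the parameters considered, $D_\alpha$ is finite and can be differentiated under the integral sign, with absolutely convergent integrals.

The second part is automatic for bounded, compactly supported targets. For the Student-t it holds everywhere if $\alpha>1$ and $\int p^\alpha(1+|x|^2)^h<\infty$. It also holds if $\alpha=1$ and $p$ has finite entropy and a finite logarithmic moment. The centre μ is the mean whenever the mean exists.

**Theorem 0 ([5, Thms. 1 and 3]).** *Suppose $-\log q_0$ (for $\alpha=1$) or $q_0^{1-\alpha}/(\alpha(\alpha-1))$ (for $\alpha\ne1$) is strictly convex. Then $m=\mu$ is the unique optimal location for every fixed $S$.*

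For the Student-t, this hypothesis says that $(\alpha-1)(\nu+d)\ge1$.

**Definition 2 (Safety).** A *tangent* $\dot S$ at $S$ is the right derivative at $0$ of a curve in $\mathcal S$ starting at $S$. A point $(m,S)$ is *stationary* if $\nabla_mD_\alpha=0$ and the derivative of $D_\alpha$ along every tangent is nonnegative. The structure is *safe* for $(q_0,\alpha)$ if, for every target satisfying A1, every stationary point has $m=\mu$.

All local and global minimizers are stationary. We now introduce two numbers. The first involves only the structure.

**Definition 3 (Stiffness).** A matrix $Y\succeq0$ is *balanced* at $S\in\mathcal S$ if
$$\operatorname{tr}\big[\dot S\,S^{-1}(S-Y)S^{-1}\big]\ge0\quad\text{for every tangent }\dot S .$$
The *stiffness* of $\mathcal S$ is
$$\kappa(\mathcal S)=\sup\{\lambda_{\max}(S^{-1}Y):S\in\mathcal S,\ Y\text{ balanced at }S\}.$$

Balance says that $S$ is stationary for $\log\det S+\operatorname{tr}(S^{-1}Y)$, the Gaussian FKL objective for a target with covariance $Y$. So κ is the worst factor by which such a fit underestimates the variance in some direction. The tangents $\pm S$ give $\operatorname{tr}(S^{-1}Y)=d$, and hence $1\le\kappa\le d$.

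The second number involves only the base and the divergence.

**Definition 4 (Tolerance).** Let $\eta\ge0$ be an even function on $\mathbb R^d$, let $\delta>0$, and put $z=x-\delta e_1$. Suppose that $\pi\propto\eta(x)g(|z|^2)^{1-\alpha}$ is a probability density satisfying
$$\mathbb E_\pi[\psi z_1]=0,\qquad \mathbb E_\pi[\psi|z|^2]=d,$$
where $\psi=\psi(|z|^2)$. Let $\Lambda\subset(0,d)$ be the set of all values $\mathbb E_\pi[\psi z_1^2]$ obtained in this way. The *tolerance* is $\tau(q_0,\alpha)=\inf\Lambda$, with $\inf\emptyset=\infty$.

## 3 Guarantees for structured scale matrices

All proofs are in App. B.

### 3.1 Exact recovery of the mean

**Theorem 1.** *For every base and every $\alpha>0$, a structure with $\kappa>1$ is safe if and only if $\kappa(\mathcal S)\le\tau(q_0,\alpha)$. Every unsafe structure fails on some bounded, compactly supported target.*

Two structures of equal stiffness are thus safe for exactly the same bases and divergences. For the Student-t we can compute the tolerance and include the case $\kappa=1$.

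**Theorem 2.** *For the Student-t base and $\alpha\ge1$, a structure is safe if and only if*
$$\frac{\nu}{\kappa(\mathcal S)}+(\alpha-1)(\nu+d)\ge1. \tag{$\star$}$$

Deleting the first term gives the condition of Thm. 0. The term $\nu/\kappa$ is the exact gain from learning the scale.

**Intuition for Theorem 2.** At a stationary point, $S$ is a Gaussian fit to a reweighted covariance $Y$ of the target. If $m\neq\mu$, the mass near $m$ has a mirror image on the other side of μ, which inflates $Y$ in the direction of the error. We show that $Y$ then exceeds $S$ in that direction by a factor greater than $\nu/(1-2h)$. The structure can sustain such a discrepancy only if κ is larger than this factor.

The restriction to $\alpha\ge1$ is necessary. The familiar two-mode obstruction (cf. [1]) survives any amount of scale learning.

**Proposition 1.** *For $0<\alpha<1$, every base and every structure, some even target satisfies $\inf_{m,S}D_\alpha(p,q_{m,S})<\inf_SD_\alpha(p,q_{\mu,S})$.*

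### 3.2 Exact thresholds for common structures

For a graph $G$ on $\{1,\dots,d\}$, let $\mathcal L_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$.

**Theorem 3.** *The stiffness takes the following values.*

| Structure | κ |
|---|---|
| (a) $S^{-1}\in\mathcal L_G$, with $G$ decomposable (chordal) | number of maximal cliques of $G$ |
| (b) $S^{-1}\in\mathcal L_G$, with $G$ connected and bipartite | $d-1$ |
| (c) $S=\Delta+UU^\top$, with $\Delta\succeq0$ diagonal, $U\in\mathbb R^{d\times r}$, $0\le r<d$ | $d-r$ |
| (d) $S=S_1\otimes S_2$, with factors of sizes $a\le b$ | $a^2$ |
| (e) $S=sI$ | $d$ |

Case (a) includes full matrices ($\kappa=1$), block-diagonal matrices (the number of blocks) and precision matrices of bandwidth $r$ ($\kappa=d-r$).

An off-centre stationary point might be a mere obstacle for the optimizer. For these structures the objective itself prefers a wrong mean.

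**Theorem 4.** *Take the Student-t base, $\alpha\ge1$, and a structure from Thm. 3. If $(\star)$ fails, there is a bounded, compactly supported even target for which $D_\alpha$ attains its minimum and no global minimizer has $m=\mu$.*

**Intuition for Theorem 4.** We stretch the target along a chosen subspace. Following the stretch uses up most of the flexibility of the structure. In the κ remaining dimensions, a centred fit can reach two opposite modes only by widening in all of them. Moving towards one mode is then cheaper.

### 3.3 Exact recovery of correlations

The correlation guarantees in [5] exclude the Student-t. The case $\kappa=1$ of Thm. 2 supplies one, with no unimodality assumption. For $\alpha=1$ it is classical [6, 7, 8].

**Corollary 1.** *Take the Student-t base with $\alpha\ge1$ and $\nu+(\alpha-1)(\nu+d)\ge1$. Let $p$ satisfy A1 and be a function of $|x-\mu|_{M^{-1}}$, with $M\in\mathcal S$. Then $D_\alpha$ has a unique global minimizer, and it equals $(\mu,\gamma^2M)$ for some $\gamma>0$.*

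## 4 What this means in practice

**Five degrees of freedom.** Most Student-t experiments in [5] use $\nu=5$. With the FKL, this choice is safe exactly when $\kappa\le5$. A hierarchical precision pattern, with a dense global block joined to $n$ separate dense local blocks, has $n$ maximal cliques. It is safe for five groups and unsafe for six, whatever the block sizes. A tridiagonal precision matrix is safe exactly when $d\le6$. A Kronecker product is safe exactly when one factor has size at most two.

**The number of parameters is a poor guide.** For every base and every α, learning $d$ variances is exactly as safe as learning one common variance. The complete bipartite pattern with equal sides has about half the parameters of a full matrix, yet its stiffness is $d-1$. Two diagonal blocks of equal size have about as many parameters, and stiffness 2.

**A larger family can be worse.** In $d=4$, the precision pattern with edges $\{12,34\}$ has $\kappa=2$. Adding the edge $23$ gives $\kappa=3$. With the FKL and $\nu=5/2$, the smaller family recovers the mean of every even target. For some even target, every global optimum of the larger family misses it.

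**A small increase in α repairs any structure.** The least safe order $\alpha\ge1$ is $1+(1-\nu/\kappa)_+/(\nu+d)$. For $\nu=5$, $d=16$ and a rank-two correction, it is $1+3/98$. Thm. 0 requires $1+1/21$.

## 5 Discussion & future work

Mean recovery separates into a Gaussian question about the structure and a question about the base alone. We have answered the first for the standard structures and the second for the Student-t.

Our results are worst-case statements about exact objectives. They do not cover Monte Carlo bias, and safety does not assert that the optimal scale is unique. The base is spherical, so a diagonal $S$ does not give a product of univariate Student-t densities. Thms. 1 and 2 hold for all structures, but we prove failure of global minimizers only for those in Thm. 3.

The stiffness of a general graph remains open. Taking $S=I$ in Def. 3 shows that it is at least the Lovász number of the graph [12], and long paths show that it can be strictly larger.

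## A Definitions and standard facts

Because the base is spherical, a change of variables $x\mapsto Cx+c$ replaces $\mathcal S$ by $C\mathcal SC^\top$ and preserves divergences, stationarity and stiffness.

For the Student-t with $\alpha\ge1$ and a probability measure η, define
$$L_\eta(m,A)=-\frac1N\log\det A+\frac1h\log\int\big(1+|x-m|_A^2\big)^h\,d\eta .$$
When $h=0$, the last term means $\int\log(1+|x-m|_A^2)\,d\eta$, and similar expressions below are read in the same way. If $\eta\propto p^\alpha$, then $D_\alpha(p,q_{m,S})$ is a strictly increasing function of $L_\eta(m,S^{-1})$.

We use three facts about a decomposable graph $G$ with maximal cliques $C_1,\dots,C_k$. Brackets $[\cdot]^0$ denote padding with zeros.

- **(G1)** The maximal cliques can be ordered, starting from any prescribed one, so that each contains a vertex lying in no earlier clique [13, Ch. 2].
- **(G2)** If $S\succ0$ and $S^{-1}\in\mathcal L_G$, then $S^{-1}$ equals $\sum_j[(S_{C_jC_j})^{-1}]^0$ minus the analogous sum over the separators, counted with multiplicity [13, Ch. 5].
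- **(G3)** Every positive semidefinite matrix in $\mathcal L_G$ is a sum of positive semidefinite matrices, each supported on one maximal clique [14].

## B Proofs

### B.1 Lemmas

**Lemma 1.** *Let $\pi\propto p^\alpha q_{m,S}^{1-\alpha}$ and $\psi=\psi(|x-m|^2_{S^{-1}})$. Then $(m,S)$ is stationary if and only if $\mathbb E_\pi[\psi\,(x-m)]=0$ and $Y=\mathbb E_\pi[\psi\,(x-m)(x-m)^\top]$ is balanced at $S$.*

**Proof.** Each derivative of $D_\alpha$ equals $-\alpha^{-1}\int p^\alpha q^{1-\alpha}\,\partial\log q$. We have $\nabla_m\log q=\psi S^{-1}(x-m)$. The derivative of $\log q$ along $\dot S$ is
$$-\tfrac12\operatorname{tr}\big[\dot S\,S^{-1}\big(S-\psi\,(x-m)(x-m)^\top\big)S^{-1}\big].\qquad\square$$

**Lemma 2.** *Put $K=(0,\kappa)$ if $\kappa>1$, and $K=\{1\}$ otherwise. If $Y\succ0$ is balanced at $S$, then $u^\top Yu/u^\top Su\in K$ for all $u\ne0$. Conversely, every $y\in K$ is an eigenvalue of $S^{-1}Y$ for some such pair.*

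**Proof.** If $\kappa=1$, the trace condition forces $Y=S$. Let $\kappa>1$, and let $Y\neq S$ be balanced at $S$. Change coordinates so that $S=I$ and $Y=I+H$, where $H\ne0$ is traceless. For $t\ge0$, the matrix $I+tH$ is balanced as long as it is positive semidefinite. If $Y\succ0$ we may take some $t>1$, so $\lambda_{\max}(Y)<\kappa$. This proves the first claim.

For the converse, choose $Y$ with $\lambda_{\max}(Y)>\max(y,1)$. As $t\geq 0$ ranges over the values with $I+tH\succ0$, the largest eigenvalue covers $[1,\lambda_{\max}(Y))$ and the smallest covers $(0,1]$. ∎

**Lemma 3.** *Let $\eta\ge0$ be even and let $F:\mathbb R^d\to\mathbb R^n$ satisfy $\int|F|\eta<\infty$. Then $\int F\eta=\int F\eta'$ for some even, bounded, compactly supported $\eta'\ge0$.*

**Proof.** We may replace $F$ by its even part. Let $\mathcal C$ be the convex cone of vectors $\int F\eta'$, where $\eta'$ is as stated and is at most a constant multiple of η. By truncation, $v=\int F\eta$ lies in the closure of $\mathcal C$.

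If $v\notin\mathcal C$, it is a relative boundary point. Then some linear functional $f$ is nonnegative on $\mathcal C$, is not identically zero on $\mathcal C$, and vanishes at $v$. The first property gives $f(F)\ge0$ almost everywhere on $\{\eta>0\}$. The third then gives $f(F)=0$ there, contradicting the second. ∎

The next lemma is the main inequality. For $h=0$, the curves in its proof are the hyperbolic geodesics along which the Cauchy likelihood is known to be log-concave [8]. For $h>0$ we deform them.

**Lemma 4.** *Let $0\le h<\frac12$, $V=1/(1-2h)$ and $\delta>0$. There is $\lambda\in\mathbb R$ such that, with $z_\pm=\pm\xi-\delta$,*
$$\sum_\pm(1+R+z_\pm^2)^{h-1}\,(z_\pm^2-V-\lambda z_\pm)>0$$
*for all $R\ge0$ and all but at most two $\xi\in\mathbb R$.*

**Proof.** Let ℓ be the maximal solution of
$$\ell''=\frac{2\,e^{(V-3)\ell}}{V(V+1)},\qquad \ell(0)=\ell'(0)=0 .$$
It is even and strictly convex. It tends to infinity at the ends of its interval of existence: by convexity if the interval is unbounded, and otherwise because a bounded solution could be continued. Define
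$$\beta(t)=\int_0^te^{-2\ell},\qquad Q_t(x)=e^{\ell}(x-\beta)^2+e^{-V\ell},$$
and abbreviate
$$c=e^{-V\ell},\quad \sigma=\ell',\quad \omega=e^{(V-3)\ell/2},\quad z=e^{(V+1)\ell/2}(x-\beta).$$
The differential equation reads $2\omega^2=V(V+1)\sigma'$. Differentiating in $t$ gives
$$Q=c(1+z^2),\qquad Q'=c\big(\sigma(z^2-V)-2\omega z\big),\qquad Q''=c(\sigma^2+\sigma')(z^2+V^2).$$
By Cauchy–Schwarz,
$$Q'^2\le c^2(\sigma^2+\sigma')\big[(z^2-V)^2+2V(V+1)z^2\big].$$
Now $1-h=(V+1)/(2V)\le1$, and
$$(z^2-V)^2+(V+1)^2z^2=(1+z^2)(z^2+V^2).$$
Together these give $(1-h)Q'^2\le QQ''$.

Let φ satisfy $\varphi'(u)=u^{h-1}$, and fix $R_0\ge0$. Since $Q''\ge0$, the last inequality shows that $t\mapsto\varphi(R_0+Q_t(x))$ is convex. Since $Q_{-t}(x)=Q_t(-x)$, the function
$$H(t)=\sum_\pm\varphi\big(R_0+Q_t(\pm x)\big)$$
is even and convex. At $t=0$ we have $QQ''-(1-h)Q'^2=\sigma'(0)(x^2-V)^2$. So if $x^2\ne V$, then $H''(0)>0$, and $H'(t)>0$ for all $t>0$.

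The function $e^{(V+1)\ell/2}\beta$ increases continuously from $0$ to ∞ for $t\geq0$. Choose $t>0$ where it equals δ, and take $x=e^{-(V+1)\ell(t)/2}\xi$ and $R_0=c(t)R$. Then $H'(t)/(c^h\sigma)$ is the sum in the statement, with $\lambda=2\omega/\sigma$. ∎

**Lemma 5.** *If $h\ge0$, η has a density and $L_\eta$ is finite, then $L_\eta$ has compact sublevel sets in $\mathbb R^d\times\{A\succ0\}$.*

**Proof.** Continuity follows from dominated convergence. Choose $\theta\in(0,1)$ with $\theta N>d$. Since η has a density, there is $\varepsilon>0$ such that every slab of half-width ε has mass at most $1-\theta$. Apply Jensen's inequality, and discard the slab through $m$ orthogonal to a top eigenvector of $A$. This gives
$$NL_\eta(m,A)\ge\theta N\log\big(1+\varepsilon^2\lambda_{\max}(A)\big)-\log\det A .$$
On a sublevel set, this bounds $\lambda_{\max}(A)$ from above and then $\lambda_{\min}(A)$ from below. Finally $m$ is bounded, because $\int\log(1+c|x-m|^2)\,d\eta\to\infty$ as $|m|\to\infty$ for each $c>0$. ∎

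### B.2 Proof of Theorem 1

We prove that, for every structure,
$$\mathcal S\text{ is unsafe}\iff\Lambda\cap K\ne\emptyset. \tag{1}$$
For $\kappa>1$, the right side says $\tau<\kappa$.

Suppose $(m,S)$ is stationary with $m\ne\mu$. Choose coordinates with $\mu=0$, $S=I$ and $m=\delta e_1$, $\delta>0$. The matrix $Y$ of Lemma 1 is balanced, so it has trace $d$. It is positive definite because π has a density and $\psi>0$. Taking $\eta=p^\alpha$ shows that $Y_{11}\in\Lambda$, and Lemma 2 gives $Y_{11}\in K$.

Conversely, let $y\in\Lambda\cap K$ be realized by $(\eta,\delta)$. By Lemma 2 there are coordinates in which $I\in\mathcal S$ and $Y=\operatorname{diag}(y,y_2,\dots,y_d)\succ0$ is balanced at $I$. Write $x=(x_1,x_\perp)$ and $\theta=x_\perp/|x_\perp|$.

There is a bounded probability density $b(\theta)$ with respect to the uniform law on the sphere, invariant under coordinate sign changes, such that
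$$\mathbb E_b\,\theta_j^2=y_j/(d-y)\qquad(2\le j\le d).$$
Indeed, the vectors $(\mathbb E_b\theta_j^2)_j$ form a convex subset of the simplex. Concentrating $b$ near $\pm e_j$ approaches each vertex, so this subset contains the relative interior.

Average η over θ and multiply the result by $b(\theta)$. The new function is even, and the law of $(x_1,|x_\perp|)$ under π is unchanged. We now have $\mathbb E_\pi[\psi z]=0$ and $\mathbb E_\pi[\psi zz^\top]=Y$. By Lemma 3 with $F=g^{1-\alpha}\cdot(1,\psi z,\psi zz^\top)$, we may take η bounded and compactly supported. By Lemma 1, $(\delta e_1,I)$ is stationary for the even target $p\propto\eta^{1/\alpha}$. ∎

### B.3 Proof of Theorem 2

Put $w=1+|z|^2$ and let $\rho\propto\eta\,w^{h-1}$ be normalized. Here $\psi=N/w$ and $\pi\propto\eta\,w^h$, so
$$\mathbb E_\pi[\psi f]=N\,\mathbb E_\rho f/\mathbb E_\rho w .$$
The constraints in Def. 4 become $\mathbb E_\rho z_1=0$ and $\mathbb E_\rho|z|^2=d/\nu$. The associated element of Λ is $\nu\,\mathbb E_\rho z_1^2$.

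If $h\ge\frac12$, then $z_1w^{h-1}$ is odd and strictly increasing in $z_1$. Pairing $x$ with $-x$ gives $\mathbb E_\rho z_1<0$. Thus Λ is empty and every structure is safe, in agreement with $(\star)$.

Let $0\le h<\frac12$ and $V=1/(1-2h)$. We claim that
$$\Lambda=\{y:\nu V<y<d\}. \tag{2}$$
Since $1\le\kappa\le d$ and $d\ge2$, statements (1) and (2) show that $\mathcal S$ is safe exactly when $\kappa\le\nu V$. This is $(\star)$.

**Part 1: every value exceeds $\nu V$.** Integrate Lemma 4 against η, with $\xi=x_1$ and $R=|x_\perp|^2$. By evenness, $\mathbb E_\rho[z_1^2-V-\lambda z_1]>0$. Hence $\mathbb E_\rho z_1^2>V$.

**Part 2: every $y\in(\nu V,d)$ occurs.** Put $s=y/\nu>V$ and $s'=(d-y)/\nu>0$. Let $F_\delta(x)$ be the even part, as a function of $x$, of
$$w^{h-1}\big(z_1/\delta,\ z_1^2-s,\ |x_\perp|^2-s'\big).$$
We need an even density η and $\delta>0$ with $\int F_\delta\,\eta=0$. As $\delta\to0$, $F_\delta$ converges locally uniformly to
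$$F_0(x)=(1+|x|^2)^{h-1}\Big(\frac{2(1-h)x_1^2}{1+|x|^2}-1,\ \ x_1^2-s,\ \ |x_\perp|^2-s'\Big).$$

Suppose $c\in\mathbb R^3$ satisfies $c\cdot F_0\ge0$ everywhere. Letting $x_1$ or $|x_\perp|$ grow gives $c_2,c_3\ge0$. At $x=0$ we get $c_1\le-c_2s-c_3s'\le0$. At $x=\sqrt s\,e_1$ we get
$$c_1\,\frac{s/V-1}{1+s}\ge c_3s' .$$
Since $s>V$, this forces $c_1=c_3=0$, and then $c_2=0$.

The values of $F_0$ therefore positively span $\mathbb R^3$. So $0$ is interior to the convex hull of finitely many values $F_0(x^{(i)})$. This remains true when each value is replaced by the average of $F_\delta$ over a small ball around $x^{(i)}$, for small $\delta>0$. The corresponding mixture of uniform densities on these balls and their reflections is the required η. ∎

### B.4 Proof of Theorems 3 and 4

Let $k$ be the value listed in Thm. 3. Each listed structure is closed in the positive definite cone, so Lemma 5 gives the existence of minimizers.

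#### Part 1: $\kappa\le k$

Let $Y$ be balanced at $S$. In cases (a) and (b), this means that $Y$ agrees with $S$ on the diagonal and on the edges.

**(a)** By (G2), $S^{-1}\preceq\sum_j[(Y_{C_jC_j})^{-1}]^0$. Each matrix $Y^{1/2}[(Y_{C_jC_j})^{-1}]^0Y^{1/2}$ is an orthogonal projection. Hence $\lambda_{\max}(S^{-1}Y)\le k$.

**(b)** The two quadratic forms agree on the coordinate plane of an edge. So the second largest eigenvalue of $S^{-1}Y$ is at least 1. The eigenvalues are nonnegative and sum to $d$, so the largest is at most $d-1$.

**(c)** If $\operatorname{rank}U<r$, every matrix $uu^\top$ is a tangent, and so $Y\preceq S$. Otherwise, varying $U$ gives $YS^{-1}U=U$. Then 1 is an eigenvalue of multiplicity at least $r$, and the trace gives the bound $d-r$.

**(d)** Conjugating by $S^{-1/2}$ preserves the structure, so assume $S=I$. Balance gives $\operatorname{tr}[(I_a\otimes P)Y]=a\operatorname{tr}P$ for all symmetric $P$. A top eigenvector of $Y$, viewed as an $a\times b$ matrix, has rank at most $a$. It is therefore fixed by $I_a\otimes P$ for some orthogonal projection $P$ of rank $a$. Thus $\lambda_{\max}(Y)\le\operatorname{tr}[(I_a\otimes P)Y]=a^2$.

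**(e)** This is the trace bound.

#### Part 2: stretching the structure

Given a subspace $E$, put $W=E^\perp$ and $T_n=P_E+nP_W$, where $P_E,P_W$ are the orthogonal projections. Let $\mathcal A$ be the set of positive definite limit points of sequences $T_nS_n^{-1}T_n$ with $S_n\in\mathcal S$. We find a $k$-dimensional $E$ and a nonzero $e\in E$ with the following property.

**(P)** *The ratio $\det(A_{EE})/(e^\top Ae)^k$ is maximized over $\mathcal A$ by a matrix $A_*$ that is block diagonal for $E\oplus W$ and is the limit of a whole sequence $T_n(S_n^*)^{-1}T_n$, $S_n^*\in\mathcal S$.*

If $T_nS_n^{-1}T_n\to A$ along a subsequence, then $S_n^{-1}\to B:=A_{EE}\oplus0$ along it. For a graph structure, $B$ is a positive semidefinite element of $\mathcal L_G$ with range $E$. Conversely, for any such $B$, the choice $S_n^{-1}=B+n^{-2}I$ gives the limit $B+P_W$. In cases (a) and (b) it therefore suffices to maximize over these matrices $B$.

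**(a)** Let $b_j$ be the indicator vector of $C_j$, and let $E$ be their span. Suppose $\sum_it_ib_i$ is supported in $C_j$. Order the cliques as in (G1), starting from $C_j$. Inspecting the new vertex of each clique, from last to first, shows that $t_i=0$ for $i\ne j$. Thus the $b_j$ are independent, and the only vectors of $E$ supported in $C_j$ are multiples of $b_j$.

Each summand in (G3) has its range inside that of $B$. So $B=\sum_jt_jb_jb_j^\top$ with $t_j>0$. Choose $e\in E$ with $b_j^\top e=1$ for all $j$. The ratio is a constant times $\prod_jt_j/(\sum_jt_j)^k$, which is maximized by equal $t_j$.

**(b)** Let $E=\mathbf 1^\perp$, and let $e$ be the projection onto $E$ of the $\pm1$ colouring of $G$. Since $B\mathbf1=0$,
$$B=-\sum_{\text{edges }ij}B_{ij}(e_i-e_j)(e_i-e_j)^\top,$$
and so $e^\top Be=2\operatorname{tr}B$. The function $\det B_{EE}$ attains its maximum on the compact set $\{B\in\mathcal L_G:B\succeq0,\ B\mathbf1=0,\ \operatorname{tr}B=1\}$. The maximum is positive, because the Laplacian of a connected graph has range $E$.

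**(c)** Let $E$ have the orthonormal basis
$$(e_1+\dots+e_{r+1})/\sqrt{r+1},\quad e_{r+2},\ \dots,\ e_d,$$
and let $e$ be the sum of these vectors. Suppose $T_n^{-1}(\Delta_n+U_nU_n^\top)T_n^{-1}\to A^{-1}$ along a subsequence. The block $(\Delta_n)_{EE}$ is diagonal in this basis and bounded, which forces $\Delta_n$ to be bounded. Passing to a further subsequence gives
$$A^{-1}=(\Delta'\oplus0)+U'U'^\top,$$
with $\Delta'$ diagonal and $U'\in\mathbb R^{d\times r}$.

The $W$-block of $U'$ is square, and it is invertible because $A^{-1}\succ0$. Taking the Schur complement gives $A_{EE}=\Delta'^{-1}$, a diagonal matrix. By the arithmetic–geometric mean inequality, $A_*=I$ maximizes the ratio. It arises from $S_n^*=I+n^2P_W$.

**(d)** Let $E=\mathbb R^a\otimes\mathbb R^a\subset\mathbb R^a\otimes\mathbb R^b$ and $e=\sum_{i\le a}e_i\otimes e_i$. Then $A_{EE}=B_1\otimes B_2$ with positive definite $a\times a$ factors. The ratio is $\det(B_1B_2)^a/(\operatorname{tr}B_1B_2)^{a^2}$. The eigenvalues of $B_1B_2$ are positive, so the ratio is maximized at $A_*=I$. This matrix arises from $S_n^*=I_a\otimes(I_a\oplus n^2I_{b-a})$.

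**(e)** Take $E=\mathbb R^d$ and any $e\ne0$. The ratio is constant.

#### Part 3: a target whose minimizers are all off centre

Assume $h\ge0$ and $\nu<k(1-2h)$.

**Step 1: a determinant bound.** Use an $A_*$-orthonormal basis whose first vector is parallel to $e$ and whose first $k$ vectors span $E$. This changes $L_\eta$ only by a constant. In these coordinates $A_*=I$. Property (P) and the Fischer and Hadamard inequalities give
$$\det A\le A_{11}^k\prod_{j>k}A_{jj}\qquad(A\in\mathcal A).$$
Take a weighted geometric mean of this bound and $\det A\le\prod_jA_{jj}$, with a small weight on the latter. We obtain $y_j>0$ with $\sum_jy_j=d$ and $\nu<y_1(1-2h)$ such that
$$\det A\le\prod_jA_{jj}^{y_j}\qquad(A\in\mathcal A). \tag{3}$$

**Step 2: a discrete target.** Choose $a_j>0$ with
$$\sum_jy_j/a_j^2=\nu,\qquad \nu(1+a_1^2)<2(1-h)y_1. \tag{4}$$
To do so, note that the inequality holds at $a_1^2=y_1/\nu$. Take $a_1$ slightly larger, and use the other $a_j$ to satisfy the equality.

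The numbers $\pi_j=y_j(1+a_j^{-2})/N$ sum to 1. Let $\eta_0$ be the even probability measure giving the pair $\pm a_je_j$ total mass $u_j\propto\pi_j(1+a_j^2)^{-h}$. By (3), for $A\in\mathcal A$,
$$L_{\eta_0}(0,A)\ge\Phi(\log A_{11},\dots,\log A_{dd}),$$
where
$$\Phi(t)=-\frac1N\sum_jy_jt_j+\frac1h\log\sum_ju_j(1+a_j^2e^{t_j})^h .$$
The second term is a convex, coordinatewise strictly increasing function of the strictly convex functions $\log(1+a_j^2e^{t_j})$. So Φ is strictly convex. Moreover,
$$\partial_j\Phi(0)=-\frac{y_j}N+\frac{\pi_ja_j^2}{1+a_j^2}=0 .$$
Hence Φ has compact sublevel sets, and $A=I$ minimizes $L_{\eta_0}(0,A)$ over $\mathcal A$.

The even function $t\mapsto L_{\eta_0}(te_1,I)$ has second derivative at zero equal to
$$\sum_j\frac{2\pi_j}{1+a_j^2}-\frac{4(1-h)\pi_1a_1^2}{(1+a_1^2)^2}=\frac2N\Big(\nu-\frac{2(1-h)y_1}{1+a_1^2}\Big).$$
This is negative by (4). So there is $m_*\ne0$ such that, for $\eta=\eta_0$,
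$$L_\eta(m_*,A_*)<\inf_{A\in\mathcal A}L_\eta(0,A). \tag{5}$$

**Step 3: smoothing.** Let $\eta_\varepsilon$ be the law of $X+\varepsilon\zeta$, where $X\sim\eta_0$ and ζ is independent and uniform on the unit ball. For $x\ne0$, Cauchy–Schwarz gives
$$|x+\varepsilon\zeta|_A\ge|x|_A\,|1+v^\top\zeta|,\qquad v=\varepsilon Ax/|x|_A^2 .$$
If $|v|\le\frac12$, then $|1+v^\top\zeta|\ge\frac12$. Otherwise $1+v^\top\zeta$ has a density bounded independently of $v$. So $\mathbb E\log\min(1,|1+v^\top\zeta|^2)\ge-C$ for a constant $C=C(d)$, and therefore
$$\mathbb E\log(1+|x+\varepsilon\zeta|_A^2)\ge\log(1+|x|_A^2)-C .$$
Jensen's inequality at each atom yields $L_{\eta_\varepsilon}(0,A)\ge L_{\eta_0}(0,A)-C$ for all $A$ and ε.

Consider the matrices $A\in\mathcal A$ with $L_{\eta_\varepsilon}(0,A)\le L_{\eta_0}(0,I)$ for some ε. Their diagonals are bounded, because Φ has compact sublevel sets. Their determinants are bounded below, because the integral term of $L$ is nonnegative. They thus lie in one compact set of positive definite matrices, on which $L_{\eta_\varepsilon}(0,\cdot)\to L_{\eta_0}(0,\cdot)$ uniformly. Also $L_{\eta_\varepsilon}(m_*,I)\to L_{\eta_0}(m_*,I)$. Hence (5) holds for $\eta=\eta_\varepsilon$ with ε small. Fix this η.

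**Step 4: stretching the target.** Return to the original coordinates. Let $\eta_n$ be the density of the image of η under $T_n$, and let $p_n\propto\eta_n^{1/\alpha}$. These targets are even, bounded and compactly supported. Up to a constant depending only on $n$, we have $L_{\eta_n}(T_nm,S^{-1})=L_\eta(m,T_nS^{-1}T_n)$.

Suppose every $p_n$ had a centred global minimizer $(0,S_n)$. Then
$$L_\eta(0,T_nS_n^{-1}T_n)\le L_\eta\big(m_*,T_n(S_n^*)^{-1}T_n\big)\longrightarrow L_\eta(m_*,A_*).$$
By Lemma 5, a subsequence of $T_nS_n^{-1}T_n$ converges to some $A\in\mathcal A$. This contradicts (5). So some $p_n$ has no centred global minimizer.

#### Conclusion

Apply Part 3 with $\alpha=1$ and any $\nu<k$. A global minimizer exists, is stationary, and is off centre. Thm. 2 then gives $\kappa>\nu$. Thus $\kappa\ge k$, which together with Part 1 proves Thm. 3. The failure of $(\star)$ is now exactly the hypothesis of Part 3, which proves Thm. 4. ∎

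### B.5 Proof of Proposition 1

For $\alpha<1$, minimizing $D_\alpha$ means maximizing $\int p^\alpha q^{1-\alpha}$. Let $p$ be uniform on the two balls of radius $\varepsilon<1$ around $\pm e_1$, and fix $S_0\in\mathcal S$. By scaling, $q_{e_1,\varepsilon^2S_0}$ attains a value bounded below by a positive constant independent of ε.

For a centred $q$, Hölder's inequality bounds the value by $\Pr_q(1-\varepsilon\le|X|\le1+\varepsilon)^{1-\alpha}$. Write $X=RS^{1/2}\theta$, where the radius $R$ of the base is independent of the uniform direction θ. Given θ, the event confines $\log R$ to an interval of length $\log\frac{1+\varepsilon}{1-\varepsilon}$. Since $\log R$ has a density, the probability tends to zero with ε, uniformly in $S$. ∎

### B.6 Proof of Corollary 1

Change coordinates so that $\mu=0$ and $M=I$, and first minimize over all positive definite matrices. This structure has $\kappa=1$. Minimizers exist by Lemma 5 and have $m=0$ by Thm. 2.

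Uniqueness follows from the standard geodesic convexity argument (cf. [8]). Suppose $A_0\ne A_1$ both minimize $L_\eta(0,\cdot)$, where $\eta\propto p^\alpha$. In a suitable basis, $A_0=I$ and $A_1=\operatorname{diag}(\lambda_i)$. For $A=\operatorname{diag}(\sqrt{\lambda_i})$, Cauchy–Schwarz gives
$$1+|x|_A^2<\big(1+|x|_{A_0}^2\big)^{1/2}\big(1+|x|_{A_1}^2\big)^{1/2}$$
for almost every $x$. Integrating, with a second use of Cauchy–Schwarz when $h>0$, gives $L_\eta(0,A)<\frac12\big(L_\eta(0,A_0)+L_\eta(0,A_1)\big)$. This is a contradiction.

The unique minimizer inherits the orthogonal invariance of $p$, so it is a multiple of the identity. In the original coordinates it is $(\mu,\gamma^2M)$. Since $\gamma^2M\in\mathcal S$, it is also the unique minimizer of the structured problem. ∎
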